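# Approximate Stereo Labeling under the Uniqueness Constraint via Auctions Based on Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how well the Potts stereo energy can be minimized when no two pixels may be matched to the same pixel of the other image. Throughout, all smoothness weights equal 1, label costs are arbitrary and nonnegative, and occluding a pixel costs at most a constant. With maximum disparity $K$, expansion moves can stop at $\Omega(K)$ times the optimum. We give deterministic polynomial-time algorithms with approximation factor $\tilde O(K^{3/4})$ on a scan line and $\tilde O(W^{3/4})$ on an image of width $W$. We also give an additive guarantee that is independent of $K$: if the boundaries of an optimal labeling, together with the image border, have length $o(n)$ for $n$ pixels, then the error is $o(n)$. Conversely, for every $\delta>0$, a factor of $W^{1/2-\delta}$ is NP-hard to achieve, even on one scan line with $K\le W$ and 0/1 label costs. The algorithms round a linear program by an auction that is stopped early. This auction commutes with translations and reacts only mildly to the replacement of a bidder, and these two facts force its output to be smooth.

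**Index Terms**—Stereo, occlusions, uniqueness constraint, Markov Random Fields, linear programming, auction algorithms, discrepancy, hardness of approximation.

## 1 Introduction

Two assumptions have guided stereo matching since the work of Marr and Poggio [4]: disparity is mostly smooth, and a pixel has at most one match. Each is easy to handle alone. Smoothness, expressed by the Potts model, admits a 2-approximation [2], [3], and uniqueness is an assignment problem. This paper studies the cost of imposing both.

Komodakis and Tziritas [1, Section 7.2] combine them by means of a nonmetric distance. They add an occlusion label, join pixels of the same row that are at most $K$ apart, and charge $M$ on these new edges for a violation of uniqueness. Their algorithms need distinct labels to be at positive distance, so every other pair of distinct labels is charged a small amount $\varepsilon$. The resulting approximation factor is $2M/\varepsilon$, which equals 2000 in their experiment. It diverges as the artificial term $\varepsilon$ is removed. We ask: *what guarantee is possible without that term?*

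The problem is as follows. The pixels form a grid of width $W$ and height $H$, with $n=WH$ and the 4-neighborhood. The labels are the disparities $0,\dots,K$, where $K\ge1$, and the occlusion label $\hat o$. The label costs $c_p(a)\ge0$ are arbitrary rationals with $c_p(\hat o)\le C$, where $C\ge1$. A pixel in column $i$ with disparity $a$ is matched to position $i-a\in\mathbb Z$ of the same row of the other image. We call such positions *slots*. A labeling $x$ is *injective* if no two pixels are matched to the same slot. A *break* is a grid edge whose endpoints have different labels. We minimize

$$E(x)=U(x)+P(x),\qquad U(x)=\sum_p c_p(x_p),\qquad P(x)=\text{number of breaks},\tag{1}$$

over injective labelings.

Making uniqueness a hard constraint loses little. In the model of [1] with unit weights and $\varepsilon=0$, every colliding pair pays at least $\min(M,1)$. The collision can be removed by occluding one pixel, at a cost of at most $C+4$. Hence, for fixed $C$ and $M$, approximation factors for the two models agree up to a constant.

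A factor linear in $K$ is easy to obtain. Compute a 2-approximation that ignores uniqueness, and then occlude the $K$ pixels to the left of every break within a row. Colliding pixels have different labels and are at most $K$ apart, so the result is injective. Each break adds at most $(C+4)K$ to the energy.

Our contributions are the following (see Fig. 1; $\tilde O$ hides logarithmic factors).

1. *A guarantee independent of the disparity range.* For every integer $N\ge2$ we compute, in time polynomial in $N$ and the input size, an injective $x$ such that, for every injective $x^*$,
$$E(x)\le U(x^*)+O(CN^4)\,(P(x^*)+H)+O\!\left(Cn\,\frac{\log^4N}{N}\right).$$
This is a counterpart, under uniqueness, of the bound $U(x^*)+2P(x^*)$ for $\alpha$-expansion. Expansion moves have no such guarantee here: they can stop with an error of $Cn/2$ when $P(x^*)=H$.

2. *Sublinear approximation factors.* In time polynomial in $C$ and the input size, we obtain the factor $\tilde O((CK)^{3/4})$ on a scan line and $\tilde O((CW)^{3/4})$ on an image. For fixed $C$, the latter beats the linear factor once $K$ exceeds roughly $W^{3/4}$, for example when the disparity range is a fixed fraction of the width.

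3. *A polynomial lower bound.* Unless P = NP, no polynomial-time algorithm achieves $W^{1/2-\delta}$ or $K^{1/2-\delta}$, even on one scan line with 0/1 label costs. Likewise, the coefficient $N^4$ above cannot be lowered to $N^{1-\delta}$.

| Method | Worst-case factor |
|---|---|
| Primal-dual algorithms of [1], on the energy with the $\varepsilon$ term | at most $2M/\varepsilon$ |
| Local minima of expansion moves | at least $CK/2$ (even $K$) |
| Graph cuts followed by repair | $O(CK)$ |
| This paper, one scan line | $\tilde O((CK)^{3/4})$ |
| This paper, images | $\tilde O((CW)^{3/4})$ |
| Any polynomial-time method, if P ≠ NP | neither $K^{1/2-\delta}$ nor $W^{1/2-\delta}$ |

Fig. 1. Guarantees for Potts stereo with uniqueness, equal weights and arbitrary label costs.

Section 2 reviews related work. Section 3 presents the auction, and Section 4 uses it to round a linear program on a scan line. Sections 5 and 6 derive the additive and multiplicative guarantees. Section 7 constructs hard instances, and Section 8 concludes.

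## 2 Related Work

Kolmogorov and Zabih [5] introduced a closely related energy with a hard uniqueness constraint. They showed that minimizing it is NP-hard and computed local minima by graph cuts. Exact minimization becomes possible if the matches must preserve the left-to-right order and the penalty is convex [6]. We make neither assumption. Planar approximation schemes [7] do not apply, since the uniqueness edges destroy planarity, and general inapproximability results [8] do not address this restricted energy. Apart from the factor implied by [1], we know of no earlier guarantee for (1), and of no earlier polynomial hardness factor.

On a scan line, the problem resembles minimum common string partition, in which two strings must be cut into the same few blocks. That problem is APX-hard [9] and has an $O(\log n)$-approximation [11], which improves on [10]. These algorithms rely on the transitivity of equality between substrings. Section 7 shows that their guarantees cannot extend to arbitrary matching costs unless P = NP.

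Our tools come from other areas. The auction is deferred acceptance [12] with prices [13], [14], written as a monotone iteration on sets in the manner of Fleiner [15]. Floréen et al. [16] analyzed its early termination. They noted that, after $T$ rounds, a change of the input is felt only within distance $O(T)$. Such a neighborhood can be exponentially large, whereas we need the *number* of affected bidders to be $O(T)$. Our proof of this is an instance of the principle that monotone conservative maps are nonexpansive in $\ell_1$ [17].

Randomized matching algorithms of low sensitivity were studied by Yoshida and Zhou [18], and nearly maximum measurable matchings by Elek and Lippner [19]. To select the bids, we use the Beck–Fiala argument [20] with the dyadic decomposition of Beck [21]. The step that we believe to be new is to apply a sensitivity bound to an instance and its own translate, and thereby bound the number of breaks.

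## 3 The Auction Schema

Fix a finite ordered set of *tickets*. Each ticket $\beta$ carries an integer disparity $a_\beta$ and a positive integer *price*. A *market* gives each pixel $p\in\mathbb Z$ a list $\ell_p$ of distinct tickets, with only finitely many lists nonempty.

For $\beta\in\ell_p$, the *bid* $(p,\beta)$ is addressed to the slot $p-a_\beta$. Slots prefer higher prices and break ties by the order of the tickets. This ranking is strict, because a ticket and a slot determine the pixel.

**Auction Schema.** *Start with the empty set $R_0$ of rejected bids. In round $t=0,1,\dots,T$, let $O_t$ consist of $R_t$ and the first bid outside $R_t$ of every list that has one. Every slot addressed by $O_t$ keeps its best bid in $O_t$. The other bids of $O_t$ form $R_{t+1}$.*

Both steps are monotone. If $R_t$ contains exactly the first $\rho$ bids of a list $\ell$, then $O_t$ contains exactly its first $\min(\rho+1,|\ell|)$ bids. Also, a bid that is beaten within a set is beaten within every larger set. By induction, $R_t\subseteq R_{t+1}\subseteq O_t\subseteq O_{t+1}$, and all these sets are unions of prefixes of the lists. If $s_t$ is the number of slots addressed by $O_t$, then

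$$|R_{t+1}|=|O_t|-s_t.\tag{2}$$

At the end, each pixel is in exactly one of three states:

- It *holds* a ticket if it has a bid in $O_T\setminus R_{T+1}$.
- It is *waiting* if it has a bid in $R_{T+1}\setminus R_T$.
- It is *exhausted* if its whole list lies in $R_T$.

The *outcome* of a pixel is the ticket that it holds, or "nothing." The holding pixels are in bijection with the slots addressed by $O_T$.

**Few pixels are waiting.** Since $s_t$ is nondecreasing, (2) gives

$$|R_{t+2}|-|R_{t+1}|\le|O_{t+1}|-|O_t|\le|R_{t+1}|-|R_t|.$$

So the number of new rejections never increases from one round to the next. Consequently,

$$\#\{\text{waiting pixels}\}\le\frac{\text{total number of bids}}{T+1}.\tag{3}$$

**One list affects few outcomes.** Suppose that $\ell_{p_0}$ is empty, and let primes refer to a market in which $p_0$ has been given a list. By monotonicity, $R_t\subseteq R'_t$ and $O_t\subseteq O'_t$ for all $t$. Put $d_t=|R'_t|-|R_t|$.

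Each additional rejection produces at most one additional offer, and $p_0$ makes one further offer. Thus $|O'_t|-|O_t|\le d_t+1$. Since $s'_t\ge s_t$, equation (2) yields $d_{t+1}\le d_t+1$, and so $d_t\le t$.

The outcome of a pixel $p\ne p_0$ is determined by how many of its bids lie in $R_T$ and in $R_{T+1}$. Hence at most $1+d_T+d_{T+1}\le2T+2$ outcomes change. Replacing a list amounts to a deletion followed by an insertion, so it changes at most $4T+4$ outcomes.

**Translation.** Now consider the market $\ell'_p=\ell_{p+1}$. The ranking used by a slot depends only on the tickets. Therefore the outcome of $p$ in the new market is the outcome of $p+1$ in the old one. The new market can also be reached from the old one by replacing, one at a time, the lists for which $\ell_p\ne\ell_{p+1}$. Comparing the two descriptions proves the following theorem.

**Theorem 3.1.** *If $\ell_p\ne\ell_{p+1}$ for at most $D$ values of $p$, then the outcomes of $p$ and $p+1$ differ for at most $(4T+4)D$ values of $p$.*

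### 3.1 Applying the Schema to a Scan Line

Consider one row, with pixels $1,\dots,W$. We treat $\hat o$ as the disparity $-W$. An occluded pixel $p$ then uses the slot $p+W$, which no other pixel can reach. A labeling is therefore injective exactly when $p\mapsto p-x_p$ is one-to-one.

A *fractional labeling* is a vector $X\ge0$ with

$$\sum_aX_p(a)=1\quad(1\le p\le W),\qquad\sum_aX_{r+a}(a)\le1\quad(r\in\mathbb Z),\tag{4}$$

where $X_p=0$ outside the row. We write

$$\langle c,X\rangle=\sum_{p,a}c_p(a)X_p(a),\qquad P(X)=\frac12\sum_{p=1}^{W-1}\sum_a|X_p(a)-X_{p+1}(a)|.$$

The integral solutions of (4) are the injective labelings, and for them $P$ counts the breaks. Any nonnegative combination of these two expressions can be minimized over (4) by linear programming. It remains to turn $X$ into short lists that seldom change along the row.

## 4 The Rounding Algorithm

Fix an integer $N\ge2$ and a rational $\Lambda\ge1$. Cut the row into *blocks* of $N^3$ pixels, of which the last may be shorter. In this section the label costs have the form $u+g$, where

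- $u_p(a)\in[0,\Lambda]$ depends only on $a$ and on the block of $p$,
- $g_p(a)\ge0$ is arbitrary, and
- $u_p(\hat o)+g_p(\hat o)\le\Lambda$.

The auction will optimize $u$ almost exactly, while $g$ is controlled only through the choice of tickets. We set

$$\eta=\Lambda/N,\qquad\kappa_p(a)=\lfloor u_p(a)/\eta\rfloor,\qquad\lambda=1+\lceil\log_2N^3\rceil,\qquad\Delta=4\lambda^4.$$

### 4.1 Main Routines

**MAKE_TICKETS.** Let $a$ be a label and $I$ an interval inside a block. Define $\omega(I,a)$ as the measure of the set of $\theta\in(0,1)$ for which $I$ is a maximal interval of $\{p\text{ in that block}:X_p(a)>\theta\}$. Let $e(I)\in\{0,1,2\}$ count the ends of $I$ that are not ends of its block. Integration over $\theta$ gives

$$\sum_{I\ni p}\omega(I,a)=X_p(a),\qquad\sum_{I,a}\omega(I,a)\,e(I)\le2P(X).\tag{5}$$

For each pair with $\omega(I,a)>0$ and each $j=1,\dots,N$, create a ticket $(I,a,j)$. It has disparity $a$, price $j$ and *weight* $\omega(I,a)$. Its *height* is $j+\kappa_p(a)$, which is the same for all $p\in I$. Its *charge* is

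$$8N^2e(I)+\sum_{p\in I}g_p(a).$$

**SELECT_TICKETS.** We round the weights to 0 or 1 by the following form of the Beck–Fiala theorem [20]. *Suppose that each ticket belongs to at most $D$ sets of a given family. Then the weights can be rounded in polynomial time so that the weight of every set changes by at most $D$ and the weighted sum of the charges does not increase.*

To see this, call a set large if it contains more than $D$ tickets of fractional weight. While such tickets exist, they outnumber the large sets. So their weights can be moved in some nonzero direction that preserves the weight of every large set. Choose the sign of the direction so that the total charge does not increase, move until another weight becomes integral, and repeat. The weight of a set changes only after at most $D$ of its tickets remain fractional, which gives the bound.

We now define the family. Call $\{k2^i+1,\dots,(k+1)2^i\}$ *dyadic* if $k\in\mathbb Z$ and $0\le i<\lambda$. An interval of length at most $N^3$ is the disjoint union of its maximal dyadic subintervals. We call these its *parts*, and there are at most $2\lambda$ of them. For each pair $J,J'$ of dyadic intervals, form two sets:

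- the tickets for which $J$ is a part of $I$ and whose height lies in $J'$;
- the tickets for which $J$ is a part of $I-a$ and whose price lies in $J'$.

Each integer lies in $\lambda$ dyadic intervals, so each ticket lies in at most $4\lambda^2$ sets.

Let $0\le t\le N$ be an integer. The range $\{1,\dots,t\}$ is a disjoint union of at most $\lambda$ dyadic intervals. Hence the tickets with $p\in I$ and height at most $t$ form a disjoint union of at most $\lambda^2$ sets of the family. The same holds for the tickets with $r\in I-a$ and price at most $t$. The weight of each such union changes by at most $\Delta$. By (4) and (5), the selected tickets therefore satisfy, for every pixel $p$ and slot $r$,

$$\Big|\#\{p\in I,\ \text{height}\le t\}-\sum_aX_p(a)\max(0,\,t-\kappa_p(a))\Big|\le\Delta,\tag{6}$$

$$\#\{r\in I-a,\ \text{price}\le t\}\le t+\Delta,\tag{7}$$

$$\text{total charge}\le16N^3P(X)+N\langle g,X\rangle.\tag{8}$$

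**RUN_AUCTION.** The list of $p$ consists of the selected tickets with $p\in I$ and height at most $N$. They are sorted by increasing height, with ties broken by a fixed order of the tickets. Run the schema with $T=N^2$. A holding pixel receives the label of its ticket, and every other pixel is occluded. Held bids have distinct slots, so the resulting labeling $x$ is injective.

### 4.2 Bounding the Energy

**Breaks and the costs $g$.** The lists can change only at the ends of blocks, of which there are at most $W/N^3+2$, and at the remaining ends of selected tickets. As $4T+4\le8N^2$, Theorem 3.1 gives

$$P(x)\le\frac{8W}{N}+16N^2+8N^2\sum_{\text{selected}}e(I).$$

The cost $g_p(x_p)$ of a holding pixel is included in the charge of its ticket. By (8),

$$P(x)+\sum_{p\text{ holding}}g_p(x_p)\le N\langle g,X\rangle+16N^3P(X)+16N^2+\frac{8W}{N}.\tag{9}$$

**The costs $u$.** Here heights and prices play the role of dual variables. For $1\le p\le W$, let $z_p$ be the height of the first bid of $p$ outside $R_T$, or $N+1$ if $p$ is exhausted. Let $\pi_r$ be the price of the bid kept by slot $r$ in round $T$, or 0 if there is none. We count $R_T$ in two ways.

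Every bid of $p$ with height at most $z_p-1$ lies in $R_T$. By (6),

$$|R_T|\ge\sum_pz_p-\langle\kappa,X\rangle-W(1+\Delta).$$

Every bid of $R_T$ addressed to $r$ has price at most $\pi_r$, and at most $W$ slots are addressed at all. By (7),

$$|R_T|\le\sum_r\pi_r+W\Delta.$$

Together, these give

$$\sum_pz_p-\sum_r\pi_r\le\langle\kappa,X\rangle+W(1+2\Delta).\tag{10}$$

A pixel that holds slot $r$ has $z_p-\pi_r=\kappa_p(x_p)$, and this accounts for all the nonzero prices. An exhausted pixel has $z_p>N$, and a waiting pixel has $z_p>0$. By (6), every list has length at most $N+\Delta$. So, by (3), $N$ times the number of waiting pixels is at most $W(1+\Delta)$. If $F$ pixels of the row hold no ticket, then (10) implies

$$\sum_{p\text{ holding}}\kappa_p(x_p)+NF\le\langle\kappa,X\rangle+W(2+3\Delta).$$

Multiplying by $\eta$ and using $\eta\kappa\le u\le\eta(\kappa+1)$, we obtain

$$\sum_{p\text{ holding}}u_p(x_p)+\Lambda F\le\langle u,X\rangle+(3+12\lambda^4)\frac{\Lambda W}{N}.\tag{11}$$

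The term $\Lambda F$ pays for occluding the pixels that hold no ticket. Adding (9) and (11), and noting that $\lambda\ge4$, proves the next theorem.

**Theorem 4.1.** *For costs $u+g$ as above and any fractional labeling $X$ of a row, the algorithm returns, in time polynomial in $N$ and the input size, an injective labeling $x$ with*

$$\langle u+g,x\rangle+P(x)\le\langle u,X\rangle+N\langle g,X\rangle+16N^3P(X)+16N^2+13\lambda^4\frac{\Lambda W}{N}.\tag{12}$$

From now on, we choose $X$ to minimize the right-hand side of (12) over (4). The bound then holds with any injective labeling $\xi$ of the row in place of $X$.

## 5 Extending the Algorithm to General Costs and Images

Put $\Lambda=C+4$ and truncate all label costs at $\Lambda$. This does not increase the energy of any reference labeling. At the very end, we occlude every pixel whose label has a true cost above $\Lambda$. Such a pixel was charged $\Lambda$, and now pays at most $C$ plus four new breaks. So the true energy of the output is at most the truncated energy before this step. We may therefore assume that $0\le c\le\Lambda$.

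### 5.1 Two Guarantees for a Row

The first guarantee comes from taking $u=0$ and $g=c$. For every injective $\xi$, Theorem 4.1 gives

$$E(x)\le N\langle c,\xi\rangle+O(N^3)(P(\xi)+1)+O(CW\log^4N/N).\tag{13}$$

To remove the factor $N$ from the label costs, we smooth them before the auction and translate the result afterward. Set $c_p=0$ for $p>W$, let $w=N^4$, and define

$$\bar c_p(a)=\frac1w\sum_{s=0}^{w-1}c_{p+s}(a).$$

Let $u_p$ be the value of $\bar c$ at the first pixel of the block of $p$, and let $g=0$. Since $\bar c$ changes by at most $\Lambda/w$ from one pixel to the next,

$$|u_p(a)-\bar c_p(a)|\le\Lambda/N.\tag{14}$$

For any labeling $\xi$, at most $sP(\xi)$ pixels $p\le W-s$ have $\xi_p\ne\xi_{p+s}$. Thus $\sum_pc_{p+s}(\xi_p)\le\langle c,\xi\rangle+\Lambda sP(\xi)$. Averaging over $s$ gives

$$\langle\bar c,\xi\rangle\le\langle c,\xi\rangle+\Lambda wP(\xi).\tag{15}$$

Let $x$ be the output of Theorem 4.1 for the costs $u$. Obtain $x^s$ by moving the labels of $x$ to the right by $s$ pixels and occluding the vacated pixels. This labeling is injective and has at most one more break than $x$. Its label cost is at most $\sum_pc_{p+s}(x_p)+\Lambda s$. Averaging again,

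$$\min_{0\le s<w}E(x^s)\le\langle\bar c,x\rangle+P(x)+\Lambda w+1.\tag{16}$$

Combining (12) and (14)–(16), the best translate has energy at most

$$\langle c,\xi\rangle+O(CN^4)(P(\xi)+1)+O(CW\log^4N/N)\tag{17}$$

for every injective $\xi$.

### 5.2 From Rows to Images

Divide the image into strips of $h=\lceil N/C\rceil$ rows, of which the last may be thinner. For a strip $Q$, let $c^Q$ be the label costs averaged over its rows. Solve the one-row problem with costs $c^Q$ by both methods, and copy the better labeling to every row of $Q$. The result is injective. The energy inside $Q$ is $|Q|$ times the one-row energy, and there are at most $n/h\le Cn/N$ breaks between strips.

Let $x^*$ be any injective labeling of the image, with rows $x^*_y$. We claim that

$$\sum_Q\sum_{y\in Q}\langle c^Q,x^*_y\rangle\le U(x^*)+\Lambda(h-1)P(x^*)\le U(x^*)+5NP(x^*).\tag{18}$$

Column $i$ of strip $Q$ contributes $|Q|^{-1}\sum_{y,y'\in Q}c_{(i,y')}(x^*_{(i,y)})$ to the left-hand side. If $x^*$ is constant on this column, the contribution equals the column's share of $U(x^*)$. Otherwise, the column contains a break. The terms with $y=y'$ then contribute at most that share, and the other terms contribute at most $\Lambda(h-1)$. This proves the first inequality. The second follows from $\Lambda\le5C$.

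Now apply (13) and (17) with $\xi=x^*_y$, sum over all rows, and use (18). This yields the following theorem.

**Theorem 5.1.** *For the energy (1) and every integer $N\ge2$, a deterministic algorithm, running in time polynomial in $N$ and the input size, returns an injective $x$ that uses no label of cost above $C+4$. For every injective $x^*$, it satisfies both*

$$E(x)\le U(x^*)+O(CN^4)(P(x^*)+H)+O(Cn\log^4N/N),\tag{19}$$

$$E(x)\le N\,U(x^*)+O(N^3)(P(x^*)+H)+O(Cn\log^4N/N).\tag{20}$$

*The implied constants are absolute.*

In particular, suppose that an optimal $x^*$ has $P(x^*)+H\le\theta n$, where $\theta\le1/2$. Then $N=\lceil\theta^{-1/5}\rceil$ gives

$$E(x)\le E(x^*)+O\big(Cn\,\theta^{1/5}\log^4(1/\theta)\big).$$

We need not know $\theta$, since all values $2\le N\le n$ can be tried.

## 6 Removing the Additive Term

The last term of (20) is harmless wherever the optimum has many breaks. Elsewhere, the optimum is constant over long stretches, and these can be found by dynamic programming. The subproblems below have occlusion costs of at most $C+2$, so we use Theorem 5.1 with $C+2$ in place of $C$. Let $x^*$ be optimal.

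**Images.** Consider a range of consecutive rows, together with a constant label for each of the (at most two) rows bordering it. Define a subproblem on the range by adding the Potts costs toward the bordering rows to the label costs. Solve all these subproblems by Theorem 5.1.

Constant rows are injective, and uniqueness does not couple different rows. So any arrangement of constant rows, with the corresponding subproblem solutions between them, is feasible. Its energy is the sum of the label costs of the constant rows, the breaks between adjacent constant rows, and the subproblem energies. The best arrangement is a shortest path over pairs (row, label).

One candidate arrangement keeps the constant rows of $x^*$. Consider a maximal range of $H'$ nonconstant rows of $x^*$, and let $E'$ be the energy of $x^*$ in that subproblem. Each of these rows has a break, so $H'\le E'$, and the range has at most $WE'$ pixels. By (20), the computed solution has energy at most

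$$O(N^3+CW\log^4N/N)\,E'.\tag{21}$$

**Scan lines.** Call an interval of at least $K$ pixels, together with a constant label for it, an *anchor*. Pixels on opposite sides of an anchor are more than $K$ apart and cannot collide.

Consider the gap between two disjoint anchors that do not collide with each other. Either anchor may be replaced by an end of the row. Define a subproblem on the gap by adding the Potts costs toward the anchors to the label costs, and by giving cost $C+7$ to every label that collides with one of the two anchors. The solution from Theorem 5.1 uses none of these labels.

Hence any sequence of anchors in which consecutive anchors do not collide, with its gaps filled by these solutions, is injective. An empty gap costs only the possible break between its anchors. The best sequence is a shortest path over the $O(W^2K)$ anchors. We also try all constant labelings, so we may assume that $x^*$ is not constant.

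One candidate sequence consists of the maximal constant runs of $x^*$ that have length at least $K$. Suppose that one of its nonempty gaps consists of $q$ runs, and let $E'$ be the energy of $x^*$ in that subproblem. Then $E'\ge\max(1,q-1)\ge q/2$, so the gap has at most $qK\le2KE'$ pixels. By (20), the bound (21) holds with $K$ in place of $W$.

Taking $N=1+\lceil(CW)^{1/4}\rceil$ or $N=1+\lceil(CK)^{1/4}\rceil$, respectively, proves the following.

**Theorem 6.1.** *The minimum of (1) over injective labelings can be approximated deterministically, in time polynomial in $C$ and the input size, within a factor of*

$$O\big((CW)^{3/4}\log^4(2CW)\big).$$

*If $H=1$, it can also be approximated within $O\big((CK)^{3/4}\log^4(2CK)\big)$.*

## 7 Hard Instances

In this section, a label is *free* for a pixel if its cost is zero.

### 7.1 Expansion Moves

We allow generous expansion moves, as in [5]: each pixel may keep its label, take the label $\alpha$, or become occluded, provided that the result is injective.

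Let $W=K=2m$. In the left half of the image, disparities $0$ and $2m$ are free. In the right half, disparity $m$ is free. All other disparities cost $C+1$, and occlusion costs $C$. Labeling the halves with $2m$ and $m$ is injective and has energy $H$.

Labeling the halves with $0$ and $\hat o$ has energy $H(Cm+1)$. After one move from this labeling, pixels $i$ and $m+i$ of a row cannot both have free labels. Indeed, the pair $(0,m)$ collides, and the pair $(2m,m)$ needs two new labels. Every row therefore has label cost at least $Cm$. A nonconstant row also has a break, and a constant row costs at least $(C+1)m$. So no move lowers the energy, which proves the following.

**Proposition 7.1.** *For every even $K$ and every $H$, there is an instance with $W=K$ and optimum at most $H$ in which a local minimum for expansion moves has energy $H+Cn/2=(1+CK/2)H$.*

### 7.2 Hardness of Approximation

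We reduce from Exact Cover by 3-Sets, which is NP-complete [22]. The input consists of triples $S_1,\dots,S_m$ over $3q$ elements, with $m\ge q\ge1$. The question is whether some of the triples partition the elements. Let $b$ be a large integer, and call an interval $\{kb+1,\dots,(k+1)b\}$ a *cell*.

Let $Z=3m(b+1)$. The pixels $1,\dots,Zb$ are divided into

- one *bar* of $3b$ consecutive cells for each triple,
- one cell for each element, and
- $3(m-q)$ *filler* cells.

The slots $-Zb+1,\dots,0$ are divided into one *track* of $3b+3$ consecutive cells for each triple. Both sides thus have $Z$ cells. Set $W=K=2Zb$. Each of these pixel cells can be sent onto each track cell by a disparity in $\{0,\dots,K\}$ that is a multiple of $b$.

The free labels are as follows:

- For the pixels of a bar, they are the two disparities that align the bar with the first or the last $3b$ cells of its track.
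- For the cell of an element, they send it to cell $3b+k$ of track $i$, whenever it is the $k$th element of $S_i$.
- For a filler cell, they send it to any of the first three cells of any track.
- For the remaining pixels $Zb+1,\dots,W$, disparity 0 is free.

Every other label, including $\hat o$, costs 1.

**An exact cover gives energy at most $4m$.** Align the bars of the chosen triples with the start of their tracks, and put their elements in the last three cells. Align the other bars with the end of their tracks, and put fillers in the first three cells. This labeling is injective and uses only free labels. It has at most $4m+1$ constant runs.

**Energy below $b$ gives an exact cover.** In an injective labeling of energy less than $b$, fewer than $b$ pixels have a label that is not free. So some residue class modulo $b$ contains none of them. The $Z$ pixels of this class among $1,\dots,Zb$ are sent injectively, and hence bijectively, to the $Z$ track slots of the same class.

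Consider one bar. For $1\le k\le3b$, let $\sigma_k=0$ if its $k$th pixel in this class goes to cell $k$ of the track, and let $\sigma_k=1$ if it goes to cell $k+3$. For $4\le k\le3b$, cell $k$ can be reached only by pixels $k$ and $k-3$ of the bar, and exactly one of them reaches it. Hence $\sigma_k=\sigma_{k-3}$.

If $\sigma$ were not constant, each of its $b$ periods would contain a break, and the energy would be at least $b$. So $\sigma$ is constant. If $\sigma\equiv1$, the bar occupies the last three cells of its track in this class. If $\sigma\equiv0$, these cells must be occupied by the three elements of its triple. Every element occupies exactly one such cell. Therefore the triples with $\sigma\equiv0$ form an exact cover.

**Choice of $b$.** We have $W\le12mb^2$. For $0<\delta<1/2$, take $b=(12m)^{\lceil1/\delta\rceil}$. The instance has polynomial size, and

$$4m\,W^{1/2-\delta}\le4m\,(12m)^{1/2}\,b^{1-2\delta}<b.$$

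So a $W^{1/2-\delta}$-approximation would decide the exact cover problem.

Next, suppose that (19) or (20) held with $O(N^{1-\delta})$ as the coefficient of $P(x^*)+H$. Take $N=\lceil b^{1+\delta}\rceil$. If a cover exists, the labeling constructed above has zero label cost, so the algorithm would return energy

$$O\big(m\,b^{1-\delta^2}+m\,b^{1-\delta}\log^4b\big).$$

This is less than $b$ when $b$ is a sufficiently large fixed power of $12m$, so the algorithm would again decide the exact cover problem. We have proved the following.

**Theorem 7.2.** *Let $0<\delta<1/2$. It is NP-hard to approximate the minimum of (1) over injective labelings within $W^{1/2-\delta}$, even if $H=1$, $K=W$, $C=1$ and all label costs are 0 or 1. Unless P = NP, no algorithm polynomial in $N$ and the input size satisfies (19) or (20) with $O(N^{1-\delta})$ as the coefficient of $P(x^*)+H$.*

## 8 Conclusions

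Adding uniqueness to the Potts model raises its best approximation factor from at most 2 to a power of the disparity range, unless P = NP. The lack of a constant guarantee for the uniqueness model of [1] is therefore inherent in the problem. With equal weights, however, the linear loss of expansion moves is avoidable on scan lines, and on images whose disparity range is comparable to their width. For fixed occlusion cost, the error per pixel can also be made to vanish as the boundaries become sparse, whatever the disparity range.

Some assumption on the weights is necessary. If weights 0 and 1 are both allowed, give weight 0 to the edges that separate the bars, the element and filler cells, and the remaining pixels in Section 7.2. The optimum is then zero exactly when a cover exists, so no finite factor is achievable unless P = NP.

The results are worst-case guarantees, and we make no claim about practical speed. They leave three questions open. First, we have not determined the optimal exponent, which lies between $1/2$ and $3/4$. Second, for full images our factor is sublinear in $W$, and we have not obtained one that is sublinear in $K$ alone. Third, the lower bound uses general 0/1 label costs, so it does not rule out better factors for plain intensity differences.
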